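# Intersections of Pareto Slices: Sharp Bounds for Convex Quadratic Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Pareto set of a multiobjective mixed-integer program is assembled from slices, one for each integer assignment. We ask what the intersection of two slices can look like. We consider quadratic objectives that are strictly convex in $n$ unconstrained continuous variables. With two objectives, two slices with distinct Pareto sets have at most $n+1$ common points, and this bound is attained. With three objectives, $n\ge2$, and a nondegeneracy condition, the intersection embeds in a nonsingular real plane curve of degree $n+1$. We determine exactly which nonsingular curves arise. All of them do, except that for $n\equiv1\pmod 4$ the curve must have a real point outside the triangle of weights. Consequently, the maximum number of closed curves in a nondegenerate intersection is $n(n-1)/2+1$ if $n\equiv3\pmod 4$, and $n(n-1)/2$ otherwise. In contrast, with active bounds on the continuous variables, two biobjective slices can cross exponentially often.

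**Keywords:** multiobjective optimization, mixed-integer programming, Pareto slices, determinantal representations, real algebraic curves
**MSC Codes:** 90C11, 90C20, 90C29, 14P25

## 1 Introduction

A decision maker who faces discrete choices and conflicting objectives needs to know where one discrete choice stops being the best and another takes over. In a multiobjective mixed-integer program (MOMIP), each integer assignment defines a continuous problem, whose outcome set is called a slice. The handover occurs either through a jump or at a point where the Pareto sets of two slices intersect.

Several methods for MOMIPs work slice by slice; see, e.g., [2, 7]. Intersecting local frontiers also appear in structural design [6]. Particularly relevant here is the Pareto Leap algorithm of de Castro and Wiecek [4]. They characterize the intersection of two biobjective slices through the limit of an alternating sequence of subproblems, illustrate this on a convex quadratic example, and ask how their geometric picture changes with more objectives. Their criterion does not say how many intersections there can be, or what replaces an intersection point when there are three objectives. To our knowledge, these questions have not been studied.

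A single convex quadratic slice is well understood. Its efficient set has a rational parametrization by weights [1, 19], its topology is studied in [10], and an equation for its Pareto set can be found by elimination [20]. With two objectives and $n$ continuous variables, the Pareto set lies on a rational curve of degree at most $2n$. Bézout's theorem therefore bounds the number of isolated intersections by $4n^2$. We show that the correct number is $n+1$.

To do so, we pass from common points of two slices to weights for which their weighted-sum values tie. This auxiliary step is in the spirit of Toland's duality [18] and of the study of convex bodies through their common tangents [3, 9]. The ties are the zeros of a determinant, and the main difficulty is to decide which determinants occur. Every nonsingular plane curve has a symmetric linear determinantal representation over $\mathbb C$ [8], and a nonsymmetric one can be constructed explicitly [16]. A real definite symmetric representation exists exactly for hyperbolic curves [12]. We need an intermediate kind, namely a real definite symmetric matrix bordered by one arbitrary row and one arbitrary column. The closest work in spirit is [5], which relates intersections of three real quadrics to plane curves and to Hilbert's sixteenth problem. It concerns different sets and uses different methods.

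We make three contributions. All concern quadratic objectives that are strictly convex in $n$ unconstrained continuous variables.

1. For two objectives, we prove the sharp bound $n+1$ on the number of common points of two distinct slice Pareto sets. This leads to a finite intersection test.

2. For three objectives and $n\ge2$, we characterize the nonsingular curves that occur as tie curves. Every such curve of degree $n+1$ occurs, apart from an obstruction when $n\equiv1\pmod4$.

3. For nondegenerate pairs of triobjective slices, we find the exact maximum number of closed intersection curves. When no tie lies on the boundary of the weight triangle, we also describe the possible nestings of these curves in terms of real plane curves of degree $n+1$.

The extremal examples need only one binary variable and have jointly strictly convex objectives.

Section 2 gives definitions and the classical facts on plane curves that we use. Section 3 contains the main results. Section 4 presents the intersection test and applies it to the example of [4]. Section 5 shows that active bounds destroy the linear bound, and Section 6 discusses further work.

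## 2 Preliminaries

We write $y\leqq y'$ if $y_i\le y'_i$ for all $i$. The unit vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. Let $n\ge1$ and $p\ge2$, and let $Z\subseteq\mathbb Z^{n_I}$ be finite. We consider the problem

$$
\begin{aligned}
\min\quad & f(x,z)=(f_1(x,z),\dots,f_p(x,z)),\qquad f_i(x,z)=x^TQ_ix+2b_i(z)^Tx+c_i(z)\\
\text{s.t.}\quad & x\in\mathbb R^n,\ z\in Z,
\end{aligned}\tag{MOMIQP}
$$

where each $Q_i$ is symmetric and positive definite. Every quadratic function of $(x,z)$ that is strictly convex in $x$ has this form.

**Definition 2.1.** The **slice** of $z\in Z$ is $Y(z)=f(\mathbb R^n,z)$. Its set of Pareto points is $\mathcal P(z)$, and its **upper image** is $U(z)=Y(z)+\mathbb R^p_{\geqq}$. It is a **Pareto slice** if $\mathcal P(z)$ contains a Pareto point of (MOMIQP). The **intersection** of two slices is $\mathcal P(z)\cap\mathcal P(z')$.

Let $\Delta=\{\lambda\in\mathbb R^p_{\geqq}\mid\mathbf 1^T\lambda=1\}$, with relative interior $\Delta^\circ$ and relative boundary $\partial\Delta$. Put $Q(\lambda)=\sum_i\lambda_iQ_i$, and define $b(\lambda,z)$ and $c(\lambda,z)$ in the same way. For $\lambda\in\Delta$, the weighted sum $\lambda^Tf(\cdot,z)$ has the unique minimizer and the optimal value

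$$x_z(\lambda)=-Q(\lambda)^{-1}b(\lambda,z),\qquad h_z(\lambda)=c(\lambda,z)-b(\lambda,z)^TQ(\lambda)^{-1}b(\lambda,z).$$

Write $y_z(\lambda)=f(x_z(\lambda),z)$. By the standard theory of convex problems [15], the Pareto and weak Pareto points of a slice coincide, and

$$\mathcal P(z)=y_z(\Delta),\qquad U(z)=\{y\mid\lambda^Ty\ge h_z(\lambda)\text{ for all }\lambda\in\Delta\}.$$

In particular, nothing changes if $x$ is restricted to a box that contains all the compact sets $x_z(\Delta)$.

**Definition 2.2.** A weight $\lambda\in\Delta$ is a **normal** of $U(z)$ at $y\in U(z)$ if $\lambda^Ty=h_z(\lambda)$. A slice is **regular** if $x_z$ is injective on $\Delta$.

**Remark 2.3.** If $\lambda$ is a normal at $y$, then $x_z(\lambda)$ is the only $x$ with $f(x,z)\leqq y$, and $y$ agrees with $y_z(\lambda)$ on the support of $\lambda$. Hence, for a regular slice, each boundary point of $U(z)$ has exactly one normal, and $h_z$ is strictly concave on $\Delta$. For $p=2$, a slice is regular unless $\mathcal P(z)$ is a single point. Indeed, if two different weights have the same minimizer, then both gradients vanish there.

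The achievement scalarizing function used in the example of [4] has the optimal value

$$\sigma_z(r)=\min_x\max_i\,\{f_i(x,z)-r_i\}=\max_{\lambda\in\Delta}\,\{h_z(\lambda)-\lambda^Tr\}.$$

The point $r+\sigma_z(r)\mathbf 1$ lies on the boundary of $U(z)$, and the maximizing weights are the normals there.

**Definition 2.4.** The **frontier** and the **switching set** of two slices are

$$\Phi=\{r\mid\min\{\sigma_z(r),\sigma_{z'}(r)\}=0\},\qquad\Sigma=\{r\mid\sigma_z(r)=\sigma_{z'}(r)=0\}.$$

The frontier is the boundary of $U(z)\cup U(z')$. It meets each line parallel to $\mathbf 1$ once and is homeomorphic to $\mathbb R^{p-1}$. The switching set contains $\mathcal P(z)\cap\mathcal P(z')$, and we call its remaining points **jumps**.

**Definition 2.5.** The **tie form** of two slices is

$$\tau(\lambda)=\det\begin{bmatrix}Q(\lambda)&b(\lambda,z')+b(\lambda,z)\\ \big(b(\lambda,z')-b(\lambda,z)\big)^T&c(\lambda,z')-c(\lambda,z)\end{bmatrix}.$$

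Its zeros in $\Delta$ are called **ties**.

The tie form is homogeneous of degree $n+1$ or identically zero. Taking a Schur complement gives

$$\tau(\lambda)=\det Q(\lambda)\,\big(h_{z'}(\lambda)-h_z(\lambda)\big)\qquad(\lambda\in\Delta).\tag{1}$$

For $p=3$, we regard $\Delta$ as a triangle in the real projective plane. The real zero set of a real ternary form $F$ is denoted by $V(F)$. The form is **nonsingular** if its gradient has no nonzero complex zero. A pair of triobjective slices is **nondegenerate** if both slices are regular and their tie form is nonsingular.

**Theorem 2.6** (Harnack [11], Hilbert [13]; see [21])**.** Let $d\ge3$.

i. If $F$ is nonsingular of degree $d$, then $V(F)$ is a disjoint union of at most $(d-1)(d-2)/2+1$ simple closed curves. If $d$ is odd, one of them meets every real line.

ii. The bound is attained by a nonsingular curve for which some real line meets exactly one component.

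iii. If $d$ is even, the bound is also attained by a nonsingular curve that misses some real line.

The curves in ii. and iii. come from the constructions of Harnack and Hilbert, respectively.

## 3 Theoretical Results

We first relate the switching set to the ties. Ties are generally not normals at intersection points. Instead, each lies between the two normals.

**Proposition 3.1.** Let $Y(z)$ and $Y(z')$ be regular. There is a continuous map $\mu:\Phi\to\Delta$ with the following properties.

i. $\sigma_{z'}(r)-\sigma_z(r)=h_{z'}(\mu(r))-h_z(\mu(r))$. In particular, $r\in\Sigma$ if and only if $\mu(r)$ is a tie.

ii. $\mu$ is injective on $\mathcal P(z)\cap\mathcal P(z')$.

iii. $\mu$ maps the open subset $\mu^{-1}(\Delta^\circ)$ of $\Phi$ homeomorphically onto $\Delta^\circ$.

*Proof.* For $r\in\Phi$, let $\alpha=\alpha(r)$ and $\beta=\beta(r)$ be the maximizing weights for $\sigma_z(r)$ and $\sigma_{z'}(r)$. They are unique and hence continuous in $r$. The functions

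$$g(\lambda)=\lambda^Tr+\sigma_z(r)-h_z(\lambda),\qquad g'(\lambda)=\lambda^Tr+\sigma_{z'}(r)-h_{z'}(\lambda)$$

are nonnegative and strictly convex on $\Delta$, and they vanish at $\alpha$ and $\beta$, respectively. If $\alpha\ne\beta$, then along the segment from $\alpha$ to $\beta$ the function $g$ strictly increases from zero and $g'$ strictly decreases to zero. So there is a unique point $\mu(r)$ of the segment at which $g=g'$, and it is not an endpoint. If $\alpha=\beta$, put $\mu(r)=\alpha$. The equation $g=g'$ is statement i., and uniqueness together with compactness of $\Delta$ gives continuity.

Fix $\lambda\in\Delta$ and put $\delta=h_{z'}(\lambda)-h_z(\lambda)$. Suppose that $\mu(r)=\mu(\tilde r)=\lambda$, and set $y=r+\sigma_z(r)\mathbf 1$ and $\tilde y=\tilde r+\sigma_z(\tilde r)\mathbf 1$. By i., both points lie on the boundaries of both $U(z)$ and $U(z')-\delta\mathbf 1$. With $\alpha=\alpha(r)$ and $\beta=\beta(r)$, we therefore have $\alpha^T(\tilde y-y)\ge0$ and $\beta^T(\tilde y-y)\ge0$. Thus $\lambda^T(\tilde y-y)\ge0$, and equality holds by symmetry. Since $\lambda$ is a combination of $\alpha$ and $\beta$ with positive coefficients,

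$$\alpha^T\tilde y=\alpha^Ty,\qquad\beta^T\tilde y=\beta^Ty.$$

If $r,\tilde r\in\mathcal P(z)\cap\mathcal P(z')$, then Remark 2.3 gives $r=y_z(\alpha)=\tilde r$. This proves ii. In general, Remark 2.3 shows that $y$ and $\tilde y$ agree on the supports of $\alpha$ and $\beta$. If $\lambda\in\Delta^\circ$, these supports cover all coordinates, so $y=\tilde y$ and $r=\tilde r$.

For surjectivity, let $\lambda\in\Delta^\circ$ and let $y$ solve

$$\min\,\{\lambda^Ty\mid y\in U(z)\cap(U(z')-\delta\mathbf 1)\}.\tag{2}$$

A solution exists because the feasible set is nonempty, closed and bounded below. The two convex sets in (2) have a common interior point, so $\lambda$ is a nonnegative combination of their normals at $y$. Moreover, the linear function $\lambda^T(\cdot)$ has the same minimum $h_z(\lambda)$ on each set. If $y$ were interior to one set, then $\lambda$ would be a normal of the other. This would give $\lambda^Ty=h_z(\lambda)$, which is impossible at an interior point.

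Hence $y$ lies on both boundaries, and $\lambda$ lies on the segment between the two normals. The point $r$ of $\Phi$ on the line $y+\mathbb R\mathbf 1$ then satisfies $\mu(r)=\lambda$. Statement iii. follows by invariance of domain. □

The next lemma turns a matrix into a mixed-integer program without jumps at prescribed ties. Consider $(n+1)\times(n+1)$ matrices of real linear forms in $\lambda$ of the shape

$$M=\begin{bmatrix}Q&u\\v^T&\ell\end{bmatrix},\qquad Q=Q^T\text{ of size }n\times n.\tag{3}$$

**Lemma 3.2.** Let $M$ be as in (3), with $Q$ positive definite on $\Delta$, and put $x(\lambda)=-\frac12Q(\lambda)^{-1}u(\lambda)$. Suppose that for every $\lambda\in\Delta$,

$$\text{the linear map }\ \nu\mapsto Q(\nu)x(\lambda)+\tfrac12u(\nu)\ \text{ has rank }p-1.\tag{4}$$

Let $C\subseteq\Delta^\circ$ be compact. Then there is an instance of (MOMIQP) with $Z=\{0,1\}$ and jointly strictly convex quadratic objectives such that

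i. both slices are regular;

ii. their tie form is a positive multiple of $\det M$;

iii. $\mu^{-1}(\lambda)\in\mathcal P(0)\cap\mathcal P(1)$ for every tie $\lambda\in C$.

*Proof.* For $\eta\ge0$, let

$$f_i(x,z)=x^TQ(e_i)x+\big(u(e_i)+\eta(2z-1)v(e_i)\big)^Tx+\eta z\,\ell(e_i)+\kappa z(z-1).$$

A large $\kappa$ gives joint strict convexity and does not affect the slices. The tie form is $\eta\det M$.

By (4) and compactness, for small $\eta$ each map $\nu\mapsto Q(\nu)x_z(\lambda)+b(\nu,z)$ has rank at least $p-1$. Its kernel contains $\lambda$ and is therefore spanned by $\lambda$. So $x_z(\lambda')=x_z(\lambda)$ forces $\lambda'=\lambda$, and both slices are regular.

At $\eta=0$ the two slices coincide and have a strictly concave value function $h$. Let $\omega$ be the larger of the uniform distances from $h_0$ and $h_1$ to $h$, so that $\omega\to0$ as $\eta\to0$. Comparing the maximizers $\alpha(r)$ and $\beta(r)$ with their midpoint gives

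$$h\Big(\frac{\alpha+\beta}2\Big)-\frac{h(\alpha)+h(\beta)}2\le2\omega.$$

Hence $\alpha(r)-\beta(r)\to0$ uniformly in $r$. For small $\eta>0$, the condition $\mu(r)\in C$ therefore implies $\alpha(r),\beta(r)\in\Delta^\circ$. If $\mu(r)$ is also a tie, then $r\in\Sigma$, and Remark 2.3 gives $r=y_0(\alpha)=y_1(\beta)$. □

We can now settle the biobjective case.

**Theorem 3.3.** Let $p=2$. If $\mathcal P(z)\ne\mathcal P(z')$, then $|\mathcal P(z)\cap\mathcal P(z')|\le n+1$. For every $n\ge1$, equality holds for an instance with one binary variable and jointly strictly convex objectives.

*Proof.* The bound is clear if either Pareto set is a single point, so assume that both slices are regular. If $\tau$ were identically zero, then (1) would give $U(z)=U(z')$ and $\mathcal P(z)=\mathcal P(z')$. Thus $\tau$ has at most $n+1$ zeros in $\Delta$, and Proposition 3.1 gives the bound.

For sharpness, put $q_j=\lambda_1+j\lambda_2$ and $q=q_1\cdots q_n$. In (3), take $Q=\operatorname{diag}(q_1,\dots,q_n)$, $u=\lambda_2\mathbf 1$ and $v=\lambda_2\rho$ with $\rho\in\mathbb R^n$. Then

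$$\det M=\ell q-\sum_{j=1}^n\rho_j\lambda_2^2\,q/q_j.$$

Evaluation at the zeros of the $q_j$ shows that the $n+2$ forms $\lambda_1q$, $\lambda_2q$ and $\lambda_2^2q/q_j$ are linearly independent. So $\det M$ can be any binary form of degree $n+1$, and we choose one with $n+1$ zeros in $\Delta^\circ$. Condition (4) holds because $Q(e_1)x+\frac12u(e_1)=x$ and $Q(e_2)x+\frac12u(e_2)$ never vanish together. Now apply Lemma 3.2. □

A Davenport–Schinzel sequence of order $s$ has no two equal adjacent terms and no alternating subsequence of length $s+2$. Let $\mathrm{DS}_s(K)$ be the maximum length of such a sequence on $K$ symbols. Then $\mathrm{DS}_2(K)=2K-1$, and $\mathrm{DS}_s(K)=O(K\log^*K)$ for fixed $s$ [17].

**Corollary 3.4.** Let $p=2$, and suppose that the Pareto slices have $K$ distinct Pareto sets. Consider a list of Pareto points of (MOMIQP) in increasing order of $f_1$. If each point lies on exactly one of the $K$ sets and consecutive points lie on different sets, then the list has at most $\mathrm{DS}_{n+1}(K)$ terms.

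*Proof.* Suppose that two slices alternate at $n+3$ of the points. Neither Pareto set is a single point, so both slices are regular. The points lie on the frontier $\Phi$ of this pair, and $\sigma_{z'}-\sigma_z$ alternates in sign on them. This gives $n+2$ points of $\Sigma$ separated by points outside $\Sigma$.

The fibers of $\mu$ are connected. Over $\Delta^\circ$ they are points, and over a vertex $e_i$ the fiber is the half-line of $\Phi$ on which $\alpha=\beta=e_i$. We therefore obtain $n+2$ distinct ties, which is impossible. □

For the rest of this section, $p=3$. We begin with an obstruction, whose proof uses the controllability matrix of linear systems theory.

**Lemma 3.5.** If $n\equiv1\pmod4$, then every tie form has a real zero outside $\Delta$.

*Proof.* Write $\tau=\det M$ as in (3). Choose linear coordinates $(w,s,t)$ in which $(1,0,0)$ is a point of $\Delta$. After a congruence, which multiplies $\tau$ by a positive constant, we have $Q=wI+N(s,t)$ with $N$ symmetric. By subtracting a constant combination of the first $n$ columns from the last, we may also assume that $u=u(s,t)$.

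The binary form $\det[u,Nu,\dots,N^{n-1}u]$ has odd degree $n(n+1)/2$, so it vanishes at some real $(s,t)\ne0$. At this point its columns span a proper $N$-invariant subspace containing $u$. The orthogonal complement of that subspace contains an eigenvector $k$ of $N$. Choose $w$ so that $Qk=0$. Since $k^Tu=0$, the first $n$ rows of $M$ are dependent and $\tau(w,s,t)=0$. This projective point is outside $\Delta$ because $Q$ is singular there. □

To show that there is no other obstruction, we first represent forms that do not involve $w$, and then deform the representation. Let $\mathcal M_d$ be the vector space of $d\times d$ matrices of the shape (3) in the variables $(w,s,t)$. For $d=1$, such a matrix consists of $\ell$ alone.

**Definition 3.6.** A matrix $M\in\mathcal M_d$ is **flexible** if

1. $Q-wI$, $u$, $v$, $\ell$ and $\det M$ depend only on $(s,t)$, and $\det M\ne0$;
2. the derivative at $M$ of the map $\det$, from $\mathcal M_d$ to the ternary forms of degree $d$, is surjective.

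Flexibility is preserved by linear changes of $(s,t)$ and by nonzero scaling of the last row. The image of the derivative is the degree-$d$ part of the ideal $J$ generated by the partial derivatives of the determinant with respect to the free entries of (3). Since

$$\det M=\ell\det Q-v^T\operatorname{adj}(Q)\,u,$$

the ideal $J$ contains $\det Q$ and the entries of $\operatorname{adj}(Q)u$ and $\operatorname{adj}(Q)v$.

**Lemma 3.7.** Each of the following binary forms is the determinant of a flexible matrix:

i. a nonzero linear form;

ii. a nonzero cubic form;

iii. a product of two nonproportional definite quadratic forms.

In cases ii. and iii., the linear map $(s,t)\mapsto u(s,t)$ can be taken to be injective.

*Proof.* Case i. is immediate.

For ii., let $\rho$ and $\theta$ be linear forms in $(s,t)$. Then

$$\det\begin{bmatrix}w+\rho&\theta&s\\\theta&w-\rho&t\\-t&s&0\end{bmatrix}=\theta(s^2-t^2)-2\rho st,\tag{5}$$

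and every binary cubic can be written in this way. Varying $\rho$ and $\theta$ shows that $J$ contains $st$ and $s^2-t^2$, and hence all binary cubics. The entries of $\operatorname{adj}(Q)u$ are $ws$ and $wt$ plus binary quadratics. Multiplying the first entry by $s$ shows that $ws^2\in J$, so $J$ contains $w$ times every binary quadratic. Multiplying both entries by $w$ gives $w^2s,w^2t\in J$. Finally, $w\det Q\in J$ gives $w^3\in J$.

For iii., let $0<\gamma<1$, and put

$$m_1=(1+\gamma)s-t,\qquad m_2=s+(1-\gamma)t,\qquad
M=\begin{bmatrix}w&0&m_1&s\\0&w&m_2&t\\m_1&m_2&w&0\\-t&s&0&0\end{bmatrix}.$$

Write $A=wI_2$ for the upper left block of $Q$, and put $m^\perp=(-m_2,m_1)^T$. The upper left $2\times2$ block of $\operatorname{adj}Q$ is $w\operatorname{adj}A-m^\perp(m^\perp)^T$. Hence $\det M=-q_1q_2$, where

$$q_1=sm_1+tm_2=(1+\gamma)s^2+(1-\gamma)t^2,\qquad q_2=sm_2-tm_1=s^2-2\gamma st+t^2.$$

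The matrices $S_1,S_2$ of these definite forms satisfy $\det(S_1^{-1}S_2)=1$ and $\operatorname{tr}(S_1^{-1}S_2)=2/(1-\gamma^2)$. The trace takes every value greater than $2$. By simultaneous diagonalization, every product in iii. is therefore obtained, up to scaling and a linear change of $(s,t)$.

Varying $A$ as in (5) shows that $wst$ and $w(s^2-t^2)$ belong to $J$. The third entry of $\operatorname{adj}(Q)u$ is $-wq_1$, so $J$ contains $w$ times every binary quadratic. Since $\det Q=w^3-w(m_1^2+m_2^2)$, it also contains $w^3$, and hence every quartic divisible by $w$.

Modulo $w$, the first two entries of $\operatorname{adj}(Q)u$ and of $\operatorname{adj}(Q)v$ are $q_2m^\perp$ and $-q_1m^\perp$. The forms $m_1,m_2$ are linearly independent and $q_1,q_2$ are coprime. Therefore the linear multiples of these entries span all binary quartics. □

The next lemma, which connects two representations in series, is the key step.

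**Lemma 3.8.** Let $M_1\in\mathcal M_{d_1}$ and $M_2\in\mathcal M_{d_2}$ be flexible, with coprime determinants $G_1$ and $G_2$. Denote their blocks by $Q_i,u_i,v_i,\ell_i$. Then

$$M=\begin{bmatrix}Q_1&u_1&0&0\\u_1^T&w&v_2^T&\ell_2\\0&v_2&Q_2&u_2\\v_1^T&\ell_1&0&0\end{bmatrix}\in\mathcal M_{d_1+d_2}$$

is flexible, and $\det M=-G_1G_2$.

*Proof.* Exchanging the second and fourth block rows gives

$$\begin{bmatrix}M_1&0\\E&M_2\end{bmatrix},\qquad E=\begin{bmatrix}0&v_2\\u_1^T&w\end{bmatrix}.$$

This proves the determinant formula and the first condition of Definition 3.6.

Let $d=d_1+d_2$. Varying $M_1$ and $M_2$ shows that the image of the derivative contains all multiples of $G_1$ and $G_2$ of degree $d$. The upper right zero block may also be varied by an arbitrary matrix $W$ of linear forms. Symmetry then forces a change in $E$, but this has no first-order effect. Up to sign, the derivative in the direction $W$ is $\operatorname{tr}(KW)$, where

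$$K=\operatorname{adj}(M_2)\,E\,\operatorname{adj}(M_1).$$

In particular, the image contains $wK_{ij}$ for all $i,j$.

Set $w=1$, so that forms of degree $d$ become polynomials in $(s,t)$ of degree at most $d$. Since $G_1$ and $G_2$ are homogeneous, every such polynomial in the ideal $(G_1,G_2)$ already lies in the image. It therefore suffices to show that the entries of $K$ span the algebra

$$\mathcal A=\mathbb R[s,t]/(G_1,G_2).$$

Because $G_1$ and $G_2$ are coprime binary forms, $\mathcal A$ is a local algebra with maximal ideal $(s,t)$. Let $\mathcal S\subseteq\mathcal A$ be the real span of the entries of $K$. We show that $\mathcal S$ is an ideal containing a unit.

Write $M_i=D_i+L_i(s,t)$, where $D_i=\operatorname{diag}(1,\dots,1,0)$ and $L_i$ is linear. Then $\det L_i=G_i$. In $\mathcal A$ we have $KM_1=0$ and $M_2K=0$. Thus, for constant $d_1\times d_2$ matrices $X$ and $X'$,

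$$\operatorname{tr}\big(K(L_1X+X'L_2)\big)=-\operatorname{tr}(KD_1X)-\operatorname{tr}(D_2KX')\in\mathcal S.\tag{6}$$

Every $d_1\times d_2$ matrix of linear forms in $(s,t)$ can be written as $L_1X+X'L_2$. By counting dimensions, it is enough to check that $L_1X+X'L_2=0$ implies $X=X'=0$. After a change of coordinates, $L_i=sA_i+tB_i$ with both $A_i$ invertible. Eliminating $X'$ gives

$$(A_1^{-1}B_1)X=X(A_2^{-1}B_2).$$

The two matrices in parentheses have disjoint spectra because $G_1$ and $G_2$ are coprime. Hence $X=0$, and then $X'=0$.

It now follows from (6) that $sK_{ij},tK_{ij}\in\mathcal S$, so $\mathcal S$ is an ideal. At $s=t=0$, we have $\operatorname{adj}M_i=\operatorname{diag}(0,\dots,0,1)$, so the lower right entry of $K$ equals $1$ there. This entry is a unit of $\mathcal A$, and therefore $\mathcal S=\mathcal A$. □

We now characterize the nonsingular tie forms.

**Theorem 3.9.** Let $p=3$ and $n\ge2$, and let $F$ be a nonsingular real ternary form of degree $n+1$. A positive multiple of $F$ is the tie form of two slices of an instance with $n$ continuous variables if and only if

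$$n\not\equiv1\pmod4\qquad\text{or}\qquad V(F)\not\subseteq\Delta.\tag{7}$$

If (7) holds and $C\subseteq\Delta^\circ$ is compact, the instance can be chosen with all the properties in Lemma 3.2.

*Proof.* Necessity is Lemma 3.5. Assume (7), and put $d=n+1$.

We first choose a real line that misses $\Delta$ and is transversal to the complex curve $F=0$. Lines missing $\Delta$ form an open set, and transversal lines are dense. If $V(F)$ has a point outside $\Delta$, some line through that point misses $\Delta$ and is not tangent there. All nearby lines meet $V(F)$, so in this case we can choose our line to meet $V(F)$. Otherwise $d$ is even by Theorem 2.6, and (7) gives $4\mid d$.

Take coordinates in which this line is $w=0$ and $w>0$ on $\Delta$. The binary form $G(s,t)=F(0,s,t)$ is squarefree. It has a real linear factor or an even number of definite quadratic factors.

Group the quadratic factors in pairs, and combine a leftover quadratic factor with a linear factor. If there are no quadratic factors, combine three linear factors. This writes $G$ as a product of pairwise coprime forms from Lemma 3.7, at least one of which has degree three or four. Apply Lemma 3.8 repeatedly, with such a factor last. After adjusting the sign, we obtain a flexible matrix $M$ with $\det M=G$ and with $u(s,t)$ injective.

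The forms $F(\varepsilon w,s,t)$ tend to $G$ as $\varepsilon\to0^+$. By the implicit function theorem, there are matrices $M_\varepsilon\in\mathcal M_d$ with

$$M_\varepsilon\to M,\qquad\det M_\varepsilon=F(\varepsilon w,s,t).$$

Subtract from the last column the combination of the first $n$ columns with coefficient vector $Q_\varepsilon(1,0,0)^{-1}u_\varepsilon(1,0,0)$. This vector tends to zero. We may therefore assume that $u_\varepsilon$ does not involve $w$.

The matrix $\widetilde M(w,s,t)=M_\varepsilon(w/\varepsilon,s,t)$ has determinant $F$, and its symmetric block satisfies

$$\varepsilon\widetilde Q(w,s,t)=Q_\varepsilon(w,\varepsilon s,\varepsilon t)\to wI$$

uniformly on $\Delta$. So for small $\varepsilon$, the block $\widetilde Q$ is positive definite on $\Delta$, and $x(\lambda)=-\frac12\widetilde Q(\lambda)^{-1}\widetilde u(\lambda)$ is $O(\varepsilon)$ uniformly on $\Delta$. On the plane $w=0$, the map in (4) is

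$$(s,t)\mapsto Q_\varepsilon(0,s,t)\,x(\lambda)+\tfrac12u_\varepsilon(s,t).$$

It tends to the injective map $\frac12u$, uniformly in $\lambda\in\Delta$. The map in (4) also annihilates $\lambda$, so it has rank exactly two. Lemma 3.2 completes the proof. □

**Remark 3.10.** For $n\ge3$, almost all choices of the coefficients of two slices are nondegenerate. Singularity of the tie form is an algebraic condition on the coefficients, and it is a proper one by Theorem 3.9. If a slice is not regular, then for some $x$ the matrix with columns $Q_ix+b_i(z)$, $i=1,2,3$, has rank at most one. For given $Q_i$, this confines $(b_1(z),b_2(z),b_3(z))$ to a set of dimension at most $2n+2<3n$.

The triobjective counterpart of Theorem 3.3 follows.

**Theorem 3.11.** Let $p=3$ and $n\ge2$. Over all nondegenerate pairs of slices, the maximum number of simple closed curves contained in $\mathcal P(z)\cap\mathcal P(z')$ is

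$$\frac{n(n-1)}2+1\quad\text{if }n\equiv3\pmod4,\qquad\qquad\frac{n(n-1)}2\quad\text{otherwise.}$$

It is attained by an instance with one binary variable and jointly strictly convex objectives.

*Proof.* By Proposition 3.1, $\mu$ embeds the compact set $\mathcal P(z)\cap\mathcal P(z')$ in $V(\tau)\cap\Delta$. Distinct simple closed curves are mapped onto distinct components of $V(\tau)$ that lie in $\Delta$. By Theorem 2.6 i., $V(\tau)$ has at most $n(n-1)/2+1$ components. If $n$ is even, one component meets every line and so is not contained in $\Delta$. If $n\equiv1\pmod4$, some component leaves $\Delta$ by Lemma 3.5. This proves the upper bound.

For the lower bound, take the curve of degree $n+1$ from Theorem 2.6 iii. if $n\equiv3\pmod4$, and from Theorem 2.6 ii. otherwise. The required number of its components avoid the distinguished line. These components lie in the interior of a triangle that misses the line, and a projective transformation takes this triangle to $\Delta$. Condition (7) holds, because either $n\equiv3\pmod4$ or the curve meets the line. Apply Theorem 3.9, with $C$ the union of these components. □

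For $n=2,\dots,7$, the maxima are $1,4,6,10,15,22$. We can also describe the positions of the curves. The **nesting** of finitely many disjoint simple closed curves in a plane is the partial order recording which curves surround which.

**Theorem 3.12.** Let $p=3$ and $n\ge2$.

i. For a nondegenerate pair with no tie on $\partial\Delta$, the switching set $\Sigma$ is a finite disjoint union of simple closed curves. Its nesting in $\Phi$ is that of $V(\tau)\cap\Delta$.

ii. Let $F$ be a nonsingular form of degree $n+1$ that satisfies (7) and has no zero on $\partial\Delta$. Then there is a nondegenerate pair with no tie on $\partial\Delta$ for which $\mathcal P(0)\cap\mathcal P(1)=\Sigma$ has the nesting of $V(F)\cap\Delta$.

*Proof.* In i., $\Sigma$ lies in $\Omega=\mu^{-1}(\Delta^\circ)$. By Proposition 3.1, the pair $(\Omega,\Sigma)$ is homeomorphic to $(\Delta^\circ,V(\tau)\cap\Delta)$. Since $\Omega$ is a simply connected open subset of the plane $\Phi$, it contains the inside of each of its simple closed curves. The nestings therefore agree. For ii., apply Theorem 3.9 with $C=V(F)\cap\Delta$. □

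In summary, two biobjective slices meet no more often than a polynomial of degree $n+1$ can vanish, while two triobjective slices can reproduce the topology of real plane curves of that degree. For instance, if $n\equiv3\pmod4$, every nonsingular curve of degree $n+1$ that misses a real line can be placed inside $\Delta$. Its nesting is then that of an intersection of two Pareto slices. Listing the possible intersections thus involves the first part of Hilbert's sixteenth problem, even with a single binary variable.

## 4 Intersection Algorithm

For $p=2$, the proof of Proposition 3.1 gives a finite procedure for finding all intersections of two slices. We assume that roots and convex programs are computed exactly.

**Algorithm 1** Intersection of two regular biobjective slices.

1. Compute the tie form $\tau$. If $\tau$ is identically zero, report $\mathcal P(z)=\mathcal P(z')$ and stop.
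2. Find the zeros of $\tau$ in $\Delta$. They are generalized eigenvalues of the pencil in Definition 2.5.
3. For each tie $\lambda\in\{e_1,e_2\}$, report $y_z(\lambda)$ as an intersection if $y_z(\lambda)=y_{z'}(\lambda)$.
4. For each tie $\lambda\in\Delta^\circ$, solve
$$\min_{x,x',y}\,\{\lambda^Ty\mid f(x,z)\leqq y,\ f(x',z')\leqq y\}.$$
Report $y$ as an intersection if $f(x,z)=f(x',z')$ at the optimum, and as a jump otherwise.

Step 3 is correct because $\mu(r)=e_i$ forces $\alpha(r)=\beta(r)=e_i$. The program in Step 4 is (2) with $\delta=0$, so its solution is $y=\mu^{-1}(\lambda)$. By Remark 2.3, $x$ and $x'$ are unique, and they decide whether $y$ belongs to both Pareto sets. The algorithm solves at most $n+1$ continuous convex programs. It does not test whether a third slice dominates the points it finds.

### 4.1 Example

The example in [4, Section 4.1] has $n=1$. Its slices $z=0$ and $z'=-1$ are given by

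$$
\begin{aligned}
f(x,0)&=(0.0586x^2+0.3923x,\ \ 0.2930x^2-0.7347x),\\
f(x,-1)&=(0.0586x^2+0.6845x+0.5778,\ \ 0.2930x^2-0.8137x-0.0740).
\end{aligned}
$$

The bounds $-5\le x\le5$ imposed there remove only an end of $\mathcal P(-1)$, which does not affect the points below. After rounding,

$$4\tau(\lambda)=-0.1792\lambda_1^2+1.1973\lambda_1\lambda_2-0.2091\lambda_2^2.$$

There are two ties, the maximum possible number for $n=1$.

The tie $\lambda_1/\lambda_2\approx6.50$ gives the intersection $y\approx(-0.557,2.727)$, with $x\approx-2.044$ and $x'\approx-2.001$. This is the point approached by the alternating steps in [4].

The tie $\lambda_1/\lambda_2\approx0.179$ gives a jump at $y\approx(1.016,-0.461)$. Beyond this point, the slice $z'=-1$ returns to the frontier. The run in [4] does not visit this second stretch, because that slice has already been identified and made tabu.

## 5 Active Bounds

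The absence of active constraints on $x$ is essential. The following construction uses nested scales in the manner of Klee and Minty [14].

**Proposition 5.1.** For every $n\ge3$, there is a biobjective problem with jointly strictly convex quadratic objectives, one binary variable, and $n$ continuous variables restricted to a box, whose two slice Pareto sets cross at least $2^{n-1}-2$ times.

*Proof.* Let $m=n-1$, $x_0\in[-1,1]$ and $x_1,\dots,x_m\in[0,1]$. Define affine functions of $x$ by $t_1=x_0$ and $t_{j+1}=1+2t_j-4x_j$. Put

$$g(x,z)=\sum_{j=1}^m\varepsilon^j(x_j-t_j)^2+\eta z\,t_{m+1}+\kappa z(z-1),\qquad f_1=(x_0+1)^2+g,\qquad f_2=(x_0-1)^2+g.$$

The objectives are strictly convex in $x$, and jointly so for large $\kappa$. Let $\psi_z(\xi)=\min\{g(x,z)\mid x_0=\xi\}$, a continuous convex function. Then $\mathcal P(z)$ is the curve

$$\xi\mapsto\big((\xi+1)^2+\psi_z(\xi),\ (\xi-1)^2+\psi_z(\xi)\big)$$

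over the interval between the minimizers of its two coordinates. The endpoints of this interval tend to $\pm1$ as $\varepsilon,\eta\to0$.

Let $x(\xi)$ be the unique minimizer defining $\psi_0(\xi)$. Dividing the optimality condition for $x_j$ by $2\varepsilon^j$ shows that $x_j$ is the projection of $t_j+O(\varepsilon)$ onto $[0,1]$. By induction, $t_{m+1}(x(\xi))$ tends, as $\varepsilon\to0$, to the $m$th iterate of the tent map $\xi\mapsto1-2|\xi|$. This iterate alternates between $1$ and $-1$ at the points $\xi_k=-1+k2^{1-m}$, $k=1,\dots,2^m-1$.

Fix $\varepsilon$ so small that the values $t_{m+1}(x(\xi_k))$ alternate in sign and all $\xi_k$ lie in the interior of the interval for $z=0$. Uniqueness of the minimizer gives

$$\psi_1(\xi_k)-\psi_0(\xi_k)=\eta\,t_{m+1}(x(\xi_k))+o(\eta).$$

For small $\eta>0$, the function $\psi_1-\psi_0$ therefore changes sign at least $2^m-2$ times on the common part of the two intervals. Each change of sign gives a crossing. □

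## 6 Conclusion

We have studied how two slices of a strictly convex quadratic MOMIP intersect when the continuous variables are unconstrained. A single determinant of size $n+1$ governs the answer. For two objectives, it gives a sharp linear bound and a finite intersection test. For three objectives and $n\ge2$, every nonsingular curve of degree $n+1$ occurs as a tie curve, apart from one obstruction modulo four. This determines the maximum number of closed curves in a nondegenerate intersection.

Two directions remain open. First, Proposition 3.1 holds for any number of objectives, but our characterization of tie forms uses the factorization of binary forms and is specific to three. We do not know which hypersurfaces occur for $p\ge4$. Second, Theorem 3.3 and Proposition 5.1 describe the extremes of no constraints and a full set of bounds. It would be useful to know the sharp number of intersections when only a fixed number of inequality constraints is present.
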